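\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\pr}[1]{\mathbb{P}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bar x}

\title{Power-of-$d$ sampling with assignment to the longest idle server:\\
uniform sampling is optimal in light traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assignment constraints force a power-of-$d$ policy to draw the candidate servers of a job from a non-uniform distribution. Cardinaels, Borst and van Leeuwaarden compared such distributions in light traffic for cancel-on-completion redundancy. They left the comparison open for cancel-on-start redundancy, Join-the-Shortest-Queue (JSQ) and Join-the-Idle-Queue (JIQ). We treat these three policies for Poisson arrivals and $N>d\ge2$ identical exponential servers, assuming that a job with idle candidates takes the one that has been idle longest. For every $q>d$, uniform sampling uniquely minimizes the leading light-traffic coefficient of the probability that at least $q$ jobs are present. It also minimizes the number of jobs stochastically at small positive loads. For cancel-on-start it suffices that the total arrival rate is at most $d/10$ times the speed of one server. For JSQ and JIQ our threshold depends on the sampling distribution.
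\end{abstract}

\noindent\textit{Keywords}: power-of-$d$, load balancing, cancel-on-start, assignment constraints, light traffic, stochastic comparison.

\section{Introduction}

A power-of-$d$ policy offers each job $d$ out of $N$ parallel servers. The classical analyses \cite{Mitz,VDK} let all sets of $d$ servers be equally likely. Data locality and other compatibility requirements rule this out, and lead to sampling from the edges of a weighted graph or hypergraph. Simulations and approximations by Turner~\cite{Turner} and Gast~\cite{Gast} indicate that JSQ performs worse on a ring than with uniform sampling.

The work closest to ours is that of Cardinaels, Borst and van Leeuwaarden~\cite{CBL}, on redundancy with cancel-on-completion (c.o.c.) and $d=2$. Let $Q$ be the stationary number of jobs. Their main theorem reduces the light-traffic comparison of $\pr{Q\ge q}$ to an inequality for a polynomial $\alpha_q$ in the edge weights. Brosch, Laurent and Steenkamp~\cite{BLS} proved that $\alpha_q$ is convex for $q\le3$, and Polak~\cite{Polak} did so for $q\le9$. Uniform sampling is therefore optimal for these $q$. Section~4.2 of~\cite{CBL} raises the same question for other policies. It explains why the argument does not carry over to cancel-on-start (c.o.s.), and gives numerical evidence for c.o.s.\ and JIQ on a ring of four servers.

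We extend the light-traffic theorem of~\cite{CBL} to c.o.s., JSQ and JIQ, and we solve the resulting minimization problem for all $N>d\ge2$ and all $q$ (Theorem~\ref{th:LT}). Arrivals are Poisson and the servers are identical and exponential. The choice among idle candidates follows the Assign-to-Longest-Idle-Server (ALIS) rule. This rule belongs to the c.o.s.\ model of~\cite{CBL}, whereas for JSQ and JIQ it is an assumption on how ties are broken.

A limit for each fixed $q$ does not give stochastic dominance at any positive load. Our bound is uniform in $q$, which lets us take this further step. For c.o.s.\ we prove dominance over all weighted policies when the total offered load is at most $d/10$ (Theorem~\ref{th:cos}). For JSQ and JIQ we prove it below a threshold that depends on the weights (Theorem~\ref{th:jsq}). For c.o.s.\ on a four-server ring with equally loaded servers we prove it at every stable load (Proposition~\ref{prop:small}), as the numerical results of~\cite{CBL} suggested.

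Other rigorous work on constrained sampling includes many-server limits, which identify graphs that are asymptotically as good as the complete graph \cite{BMW,MBL}. We keep $N$ fixed and start from the product form of Adan and Weiss~\cite{AW}. The obstacle is that an empty system remembers the order in which its servers became idle, and the law of this order depends on the weights. The light-traffic coefficient is therefore a ratio, and non-uniform sampling increases both its numerator and its denominator. We compare the two by switching on the non-uniformity gradually as jobs arrive, at a pace computed from the uniform system.

Section~\ref{sec:model} describes the model and the product form. Section~\ref{sec:main} states the results and gives the central argument, and Section~\ref{sec:disc} discusses their scope. The remaining proofs are in the appendices.

\section{Model description and preliminaries}\label{sec:model}

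\subsection{Model description}

Fix $N>d\ge2$. There are $N$ servers of speed $\mu$. Jobs form a Poisson process of rate $N\lambda$ and have independent exponential sizes with unit mean. Each job independently draws a set $e$ of $d$ candidate servers, called an edge, from a distribution $P=(p_e)_e$. We assume throughout that every server lies in an edge of positive weight, since otherwise it is never used. The uniform distribution on all $\binom Nd$ edges is denoted by $P^*$. We write
\[
\rho=\lambda/\mu,\qquad z=N\lambda/\mu,\qquad p(S)=\sum_{e\subseteq S}p_e ,
\]
and take $\mu=1$ in the proofs.

A job with an idle candidate starts at once at the candidate that has been idle longest. The three policies differ only when all $d$ candidates are busy.
\begin{itemize}
\item Under \emph{c.o.s.}\ the job waits at all candidates and is served by the first one that reaches it. This is equivalent to joining the smallest workload \cite{AKRW}.
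\item Under \emph{JSQ} it joins a candidate with the fewest jobs, with ties broken at random.
\item Under \emph{JIQ} it joins a uniformly chosen candidate.
\end{itemize}
Each server works in order of arrival. For a given policy, $Q(P)$ is the stationary total number of jobs, and $Q^*=Q(P^*)$. Under c.o.s.\ the system is stable if and only if $zp(S)<|S|$ for all non-empty $S$ \cite{AW}. Stability under some $P$ thus implies stability under $P^*$. All three policies are stable for $z<1$, by comparison with an M/M/1 queue.

\subsection{Product-form expressions}

For an ordering $\sigma=(\sigma_1,\dots,\sigma_N)$ of the servers and $0\le k\le N$, put
\[
S_k=\{\sigma_1,\dots,\sigma_k\},\qquad x_k=p(S_k),\qquad Y_k=\prod_{j=k}^{N-1}\frac1{1-x_j}.
\]
Then $x_k=0$ for $k<d$, $x_k<1$ for $k<N$, and $x_N=1$. We abbreviate $Y=Y_0=Y_d$.

Adan and Weiss describe the c.o.s.\ system by a state $(\sigma,k,n_1,\dots,n_k)$. Servers $\sigma_1,\dots,\sigma_k$ are busy and are listed in the arrival order of their jobs. There are $n_j$ waiting jobs that arrived after the job at $\sigma_j$ and, if $j<k$, before the job at $\sigma_{j+1}$. The other servers are listed by increasing idle time. Under the stability condition, the stationary probability of this state is proportional to
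\begin{equation}\label{eq:AW}
\prod_{j=1}^k\frac{(zx_j)^{n_j}}{j^{n_j+1}}\;\prod_{j=k}^{N-1}\frac1{z(1-x_j)};
\end{equation}
see \cite{AW} or \cite[Theorem~2.2]{AKRW}. Define
\[
A_{q,k}(x)=\frac1{k!}\sum_{n_1+\dots+n_k=q-k}\;\prod_{j=1}^k\Big(\frac{x_j}j\Big)^{n_j},
\]
with $A_{q,k}=0$ for $q<k$ and $A_{q,0}=\mathbf 1\{q=0\}$. Separating the terms with $n_k=0$ gives
\begin{equation}\label{eq:Arec}
kA_{q+1,k}(x)=x_kA_{q,k}(x)+A_{q,k-1}(x).
\end{equation}

In expectations involving $x$ and $Y_k$, the ordering $\sigma$ is uniformly random. Summing \eqref{eq:AW} over the states with $q$ jobs shows that, under c.o.s.,
\begin{equation}\label{eq:gamma}
\pr{Q(P)=q}=\frac{\gamma_q(P)z^q}{H(P)},\qquad
\gamma_q(P)=\frac{\E\big[\sum_{k=0}^NY_kA_{q,k}(x)\big]}{\E[Y]},
\end{equation}
where $H(P)=\sum_q\gamma_q(P)z^q$. We write $\gamma_q^*=\gamma_q(P^*)$.

Let $(B_i)$ be the Markov chain that starts at $B_0=0$, stays at $k$ with probability $x_k$, and otherwise moves to $k+1$. Summing over its paths gives
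\begin{equation}\label{eq:chain}
\sum_{k=0}^NY_kA_{q,k}(x)=Y\cdot\E\Big[\prod_{i=1}^q\frac1{B_i}\,\Big|\,x\Big].
\end{equation}
In particular $\gamma_q(P)\ge\max\{1/q!,N^{-q}\}$, and $\gamma_q(P)=1/q!$ for $q\le d$.

Under $P^*$ the variable $x_k$ equals the constant $\bx_k=\binom kd/\binom Nd$. For general $P$ set
\[
\Delta_k=x_k-\bx_k,\qquad x(t)=\bx+t\Delta\quad(0\le t\le1),\qquad
\delta(P)=\frac{\E[Y\Delta_d]}{\E[Y]}.
\]
Given $S_k,\dots,S_N$, the set $S_j$ with $j\le k$ is a uniform $j$-subset of $S_k$. Hence
\begin{equation}\label{eq:mart}
\E[\Delta_j\mid S_k,\dots,S_N]=\frac{\bx_j}{\bx_k}\,\Delta_k\qquad(j\le k,\ k\ge d).
\end{equation}
This is the classical reverse martingale property of $U$-statistics \cite{Berk}.

\section{Main results}\label{sec:main}

\subsection{Four-server systems}

We begin with small systems, where the comparison holds at all loads.

\begin{proposition}\label{prop:small}
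Consider c.o.s. Suppose that $N=d+1$, or that $N=d+2$ and $\sum_{e\ni i}p_e$ is the same for all servers $i$. At every stable load, $\pr{Q(P)=q}/\pr{Q^*=q}$ is non-decreasing in $q$. In particular $Q^*\le_{\mathrm{st}}Q(P)$.
\end{proposition}

With $N=4$ and $d=2$ this covers the homogeneous and heterogeneous rings of~\cite{CBL}. The proof, in Appendix~\ref{app:small}, uses the fact that $x_d$ is then the only random coordinate of $x$. In larger systems many coordinates fluctuate together.

\subsection{Light-traffic results}

\begin{theorem}\label{th:LT}
Let $N>d\ge2$, and consider c.o.s., JSQ or JIQ with the ALIS rule. For all $P',P$ and all $q\ge1$,
\[
\lim_{\lambda\downarrow0}\frac{\pr{Q(P')\ge q}}{\pr{Q(P)\ge q}}=\frac{\gamma_q(P')}{\gamma_q(P)}.
\]
The limit equals $1$ for $q\le d$. For every $q>d$ and every $P\neq P^*$,
\[
\lim_{\lambda\downarrow0}\frac{\pr{Q^*\ge q}}{\pr{Q(P)\ge q}}
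\le\Big(1+\frac{\delta(P)}{9(d+1)^3}\Big)^{-1}<1 .
\]
\end{theorem}

The theorem follows from the next two statements.

\begin{lemma}\label{lem:LT}
Under each of the three policies, $\pr{Q(P)\ge q}=\gamma_q(P)z^q+O(z^{q+1})$ as $z\downarrow0$, for fixed $P$ and $q$.
\end{lemma}

\begin{proposition}\label{prop:key}
If $P\ne P^*$, then $\delta(P)>0$, and for all $q>d$,
\begin{equation}\label{eq:key}
\gamma_q(P)\ge\Big(1+\frac{\delta(P)}{9(d+1)^3}\Big)\gamma_q^* .
\end{equation}
\end{proposition}

For c.o.s., Lemma~\ref{lem:LT} follows from \eqref{eq:gamma}. Appendix~\ref{app:LT} transfers it to JSQ and JIQ. To prove Proposition~\ref{prop:key} we write $\gamma_q(P)-\gamma_q^*$ as a sum of increments of the functions
\[
\psi^k_{i,l}(t)=\E\big[Y_kA_{i,l}(x(t))\big],\qquad d\le l\le k\le N.
\]

\begin{lemma}\label{lem:psi}
Let $\varepsilon_k=\E[Y_k\Delta_k]/\bx_k$ for $d\le k\le N$. Then $\varepsilon_N=0$ and
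\begin{equation}\label{eq:eps}
(1-\bx_k)\varepsilon_k=\varepsilon_{k+1}+\E[Y_k\Delta_k^2]/\bx_k\qquad(d\le k<N).
\end{equation}
Consequently $\varepsilon_d\ge\dots\ge\varepsilon_N=0$, and $\delta(P)>0$ for $P\ne P^*$. Each $\psi^k_{i,l}$ is non-decreasing on $[0,1]$.
\end{lemma}

\begin{proof}
Since $1-\bx_k=(1-x_k)+\Delta_k$, we have
\begin{equation}\label{eq:split}
(1-\bx_k)Y_k\Delta_k=Y_{k+1}\Delta_k+Y_k\Delta_k^2.
\end{equation}
Taking expectations and using \eqref{eq:mart} gives \eqref{eq:eps}. The variable $\Delta_d$ vanishes identically only if $P=P^*$, so otherwise $\varepsilon_d>0$ and $\delta(P)>0$.

Let $\xi_1,\xi_2,\dots$ be independent exponential variables with unit mean. The standard moment representation of complete homogeneous symmetric polynomials reads
\[
A_{l+n,l}(y)=\frac1{l!\,n!}\,\E\Big[\Big(\sum_{j\le l}\xi_jy_j/j\Big)^n\Big].
\]
So $A_{i,l}$ is convex on the non-negative orthant, and $\psi^k_{i,l}$ is convex. By \eqref{eq:mart}, its derivative at $0$ is $\sum_{j\le l}\partial_jA_{i,l}(\bx)\,\bx_j\varepsilon_k\ge0$.
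\end{proof}

The points at which we evaluate these functions come from the uniform system. For $d\le k\le N$ put $V_0(k)=1$, and for $m\ge1$ put
\[
W_m(k)=\frac{V_{m-1}(k)}k,\qquad V_m(k)=\bx_kW_m(k)+(1-\bx_k)W_m(k+1),
\]
where the last term is absent for $k=N$. Thus $V_m(k)$ is the mean of $\prod_{i=1}^m1/B_i$ when $x=\bx$ and $B_0=k$. By \eqref{eq:chain}, $\gamma^*_q=V_{q-d}(d)/d!$ for $q\ge d$. Define
\[
t_{m,k}=\frac{W_m(k+1)}{W_m(k)}\quad(m\ge1,\ k<N),\qquad t_{0,k}=t_{m,N}=1,\qquad s_k(t)=t+(1-t)\bx_k .
\]
Then $V_m(k)=s_k(t_{m,k})W_m(k)$ for $m\ge1$. The following lemma is proved in Appendix~\ref{app:t}.

\begin{lemma}\label{lem:t}
For $m\ge0$ and $d\le k\le N$:
\begin{enumerate}
\item[(a)] $0<t_{m+1,k}\le t_{m,k}\le1$;
\item[(b)] $t_{m,k}\ge(1-1/d)\,s_k(t_{m,k})$;
\item[(c)] $t_{m,k}\ge\frac{k^2}{k^2-1}\,t_{m,k-1}$ if $m\ge1$ and $k>d$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
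Fix $q>d$, and for $d\le i\le q$ let
\[
\Theta_i=\sum_{k=d}^NV_{q-i}(k)\,Y_k\,A_{i,k}\big(x(t_{q-i,k})\big).
\]
Then $\Theta_d=Y\gamma_q^*$ and $\E[\Theta_q]=\E[Y]\gamma_q(P)$. Let $i<q$ and $m=q-i$. The numbers $t_{m,k}$ were chosen so that
\begin{equation}\label{eq:step}
V_m(k)Y_k=W_m(k)\,x_k(t_{m,k})\,Y_k+W_m(k+1)\,Y_{k+1},
\end{equation}
again without the last term for $k=N$. Indeed, after division by $W_m(k)Y_k$ this is the identity $s_k(t)=x_k(t)+t(1-x_k)$ at $t=t_{m,k}$.

Insert \eqref{eq:step} into $\Theta_i$, collect the terms with factor $Y_k$, and apply \eqref{eq:Arec} at $x(t_{m,k})$. Since $A_{i,d-1}(x(t))=0$ for $i\ge d$, this gives
\[
\E[\Theta_i]=\sum_{k=d}^NkW_m(k)\,\psi^k_{i+1,k}(t_{m,k})
-\sum_{k=d+1}^NW_m(k)\big[\psi^k_{i,k-1}(t_{m,k})-\psi^k_{i,k-1}(t_{m,k-1})\big].
\]
Using $V_{m-1}(k)=kW_m(k)$ in $\Theta_{i+1}$, we obtain
\begin{equation}\label{eq:tele}
\begin{split}
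\E[\Theta_{i+1}-\Theta_i]={}&\sum_{k=d}^NkW_m(k)\big[\psi^k_{i+1,k}(t_{m-1,k})-\psi^k_{i+1,k}(t_{m,k})\big]\\
&+\sum_{k=d+1}^NW_m(k)\big[\psi^k_{i,k-1}(t_{m,k})-\psi^k_{i,k-1}(t_{m,k-1})\big].
\end{split}
\end{equation}
Every bracket is non-negative by Lemmas~\ref{lem:psi} and~\ref{lem:t}. Summing over $i$ proves $\gamma_q(P)\ge\gamma_q^*$. The factor in \eqref{eq:key} comes from estimating at most three of these terms, which is done in Appendix~\ref{app:gap}.
\end{proof}

\begin{remark}
Given that all servers are busy, the waiting jobs under c.o.s.\ are distributed as the jobs under c.o.c.\ \cite[Corollary~1 and Theorem~2.4]{AKRW}. Hence $\alpha_q(P)=N!\,\psi^N_{N+q,N}(1)$, and the c.o.c.\ comparison is the case $k=l=N$ of Lemma~\ref{lem:psi}. We claim no novelty for that case. There $Y_N=1$ and no denominator occurs, so the interpolation \eqref{eq:tele} is not needed.
\end{remark}

\subsection{Stochastic dominance at positive loads}

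Because the factor in \eqref{eq:key} does not depend on $q$, we can compare all tail probabilities at a common load.

\begin{theorem}\label{th:cos}
Consider c.o.s.\ with the ALIS rule, $N>d\ge2$ and any $P$.
\begin{enumerate}
\item[(i)] At every stable load, $\pr{Q^*\ge q}\le\pr{Q(P)\ge q}$ for $q\le d+1$, and the probability that no job is waiting is at least as large under $P^*$ as under $P$.
\item[(ii)] If $N\lambda\le d\mu/10$, then $Q^*\le_{\mathrm{st}}Q(P)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:key} gives $H(P)\ge H(P^*)$. By \eqref{eq:gamma}, $\pr{Q(P)=q}\le\pr{Q^*=q}$ for $q\le d$, which proves the first claim of (i). The probability that no job is waiting equals
\[
\frac1{H(P)}\sum_{k=0}^N\frac{z^k}{k!}\,\frac{\E[Y_k]}{\E[Y]}.
\]
By Lemma~\ref{lem:psi}, $\E[Y_{k+1}]=(1-\bx_k)\E[Y_k]-\E[Y_k\Delta_k]\le(1-\bx_k)\E[Y_k]$, with equality under $P^*$. So $P^*$ maximizes each ratio $\E[Y_k]/\E[Y]$, and (i) follows.

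Now let $z\le d/10$, so that the system is stable. Appendix~\ref{app:H} shows that
\begin{equation}\label{eq:H}
\frac{H(P)}{H(P^*)}\le1+\frac{\delta(P)}{9(d+1)^3}.
\end{equation}
With \eqref{eq:key} this yields $\pr{Q(P)=q}\ge\pr{Q^*=q}$ for all $q>d$. Together with (i), this proves (ii).
\end{proof}

For JSQ and JIQ we replace the product form by a drift estimate, given in Appendix~\ref{app:jsq}.

\begin{theorem}\label{th:jsq}
Consider JSQ or JIQ with the ALIS rule and $N>d\ge2$. For every $P$ there is $\rho_0(P)>0$ such that $Q^*\le_{\mathrm{st}}Q(P)$ whenever $\lambda/\mu<\rho_0(P)$.
\end{theorem}

\section{Discussion}\label{sec:disc}

\subsection{Design implications}

When $P^*$ is not feasible, \cite{CBL} proposes to choose the weights by minimizing $\alpha_2$. For the policies studied here, $\delta(P)$ plays that role. Indeed, by \eqref{eq:chain} the first coefficient that depends on $P$ is
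\[
\gamma_{d+1}(P)=\frac{d+\bx_d+\delta(P)}{d\,(d+1)!}.
\]
For example, the homogeneous four-server ring has $\delta=1/66$, so $\gamma_3^*/\gamma_3=143/144$. By \eqref{eq:key}, a design with a large value of $\delta$ is also penalized at every higher level $q$.

\subsection{Other loads and policies}

Outside Proposition~\ref{prop:small}, we have not proved stochastic dominance at all stable loads. The condition in Theorem~\ref{th:cos}(ii) restricts the total load, so the admissible load per server decreases with $N$. The ALIS rule is also essential to our proof. If an idle candidate is chosen uniformly at random, the order in which servers are occupied need not have a law proportional to $Y$, and the argument does not apply.

\appendix
\numberwithin{equation}{section}

\section{The coefficients $\gamma_q$}

\subsection{Proof of Lemma~\ref{lem:t}}\label{app:t}

For $d\le k<N$ and $m\ge0$ the definitions give
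\[
t_{m+1,k}=T_k(t_{m,k},t_{m,k+1}),\qquad
T_k(u,v)=\frac k{k+1}\cdot\frac u{s_k(u)}\cdot s_{k+1}(v).
\]
The map $T_k$ is non-decreasing in both arguments. Since $t_{1,k}=k/(k+1)\le t_{0,k}$, part (a) follows by induction on $m$.

Part (b) is trivial for $k=N$. For $k<N$ let $\tau_k=(k/N-\bx_k)/(1-\bx_k)\in(0,1)$, and let $\tau_N=1$. Then $s_k(\tau_k)=k/N$, so $T_k(\tau_k,\tau_{k+1})=\tau_k$. By induction $t_{m,k}\ge\tau_k$ for all $m$. Hence
\[
1-\frac{t_{m,k}}{s_k(t_{m,k})}\le1-\frac{\tau_k}{s_k(\tau_k)}=\frac{(N-k)\bx_k}{k(1-\bx_k)}\le\frac1d.
\]
For the last step, count the edges with exactly one server outside a given $k$-set:
\[
1-\bx_k\ge(N-k)\binom k{d-1}\Big/\binom Nd=\frac{d(N-k)\bx_k}{k-d+1}.
\]

For $k=N$, part (c) follows from $t_{m,N-1}\le t_{1,N-1}=(N-1)/N$. For $d<k<N$ we use induction on $m$. Suppose that $t_{m,k}$ is non-decreasing in $k$, which is true for $m=0$. With $t=t_{m,k}$,
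\[
\frac{t_{m+1,k}}{t_{m+1,k-1}}\ge\frac{T_k(t,t)}{T_{k-1}(t,t)}
=\frac{k^2}{k^2-1}\cdot\frac{s_{k-1}(t)s_{k+1}(t)}{s_k(t)^2}.
\]
Put $u=d(1-t)\bx_k/s_k(t)$, which lies in $[0,1]$ by (b). We have $\bx_{k-1}=\bx_k(1-d/k)$ and $\bx_{k+1}=\bx_k(1+d/(k+1-d))$. As $d\ge2$, the last fraction therefore equals
\[
\Big(1-\frac uk\Big)\Big(1+\frac u{k+1-d}\Big)\ge\Big(1-\frac uk\Big)\Big(1+\frac u{k-1}\Big)=1+\frac{u(1-u)}{k(k-1)}\ge1.
\]
This proves (c) for $m+1$, and with it the next induction hypothesis. \qed

\subsection{The factor in Proposition~\ref{prop:key}}\label{app:gap}

Write $n=q-d$ and $U=\E[Y](\gamma_q(P)/\gamma_q^*-1)$. Then $U$ is the sum of all terms of \eqref{eq:tele} over $d\le i<q$, divided by $\gamma_q^*=V_n(d)/d!$. We must show that $U\ge\E[Y\Delta_d]/(9(d+1)^3)$. Put
\[
a=\E[Y_{d+1}\Delta_d]=\bx_d\varepsilon_{d+1}\ge0,\qquad b=\E[Y\Delta_d^2].
\]
Since $\bx_d\le1/3$, \eqref{eq:split} gives
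\begin{equation}\label{eq:ab}
a+b\ge\tfrac23\E[Y\Delta_d].
\end{equation}
We will use $A_{d+l,d}(x(t))=(x_d(t)/d)^l/d!$ and $V_m(d)=s_d(t_{m,d})V_{m-1}(d)/d$.

\emph{The term $m=1$, $k=d$ of the first sum.} Let $t=t_{1,d}=d/(d+1)$ and $s=s_d(t)$. Note that $1-s=(1-\bx_d)/(d+1)\ge2/(3(d+1))$. By Lemma~\ref{lem:t}(a), $d^nV_n(d)\le s^n$. So the contribution $U_0$ of this term to $U$ satisfies
\[
U_0\ge s^{-n}\,\E\big[Y\big(x_d^n-x_d(t)^n\big)\big].
\]
For $n=1$ this is at least $\E[Y\Delta_d]/(d+1)$, and we are done.

For $n\ge2$ let $R(u)=(\bx_d+u)^n-\bx_d^n-n\bx_d^{n-1}u$. This function is convex for $u\ge-\bx_d$ and vanishes at $0$, so $R(\Delta_d)-R(t\Delta_d)\ge(1-t)R(\Delta_d)$. Also
\[
R(\Delta_d)=\Delta_d^2\sum_{j=0}^{n-2}(j+1)\bx_d^{\,j}x_d^{n-2-j}\ge\Delta_d^2x_d^{n-2}.
\]
Since $\E[Y\Delta_d]\ge0$ and $s<1$, we get
\begin{equation}\label{eq:U0}
U_0\ge\frac{\E[Y\Delta_d^2\,(x_d/s)^{n-2}]}{d+1}.
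\end{equation}

\emph{The terms $i=d+l$, $k=d+1$ of the second sum}, for $l\in\{1,2\}$ with $l<n$. Now let $m=n-l$, $t=t_{m,d}$ and $t'=t_{m,d+1}$. The contribution to $U$ is
\[
U_l=\frac{tW_m(d)}{d^lV_n(d)}\,\E\big[Y_{d+1}\big(x_d(t')^l-x_d(t)^l\big)\big].
\]
By Lemma~\ref{lem:t}(a) and (b), $d^lV_n(d)\le s_d(t)^{l+1}W_m(d)\le(2t)^{l+1}W_m(d)$. By part (c), $t'/t\ge1+(d+1)^{-2}$. Therefore
\begin{align*}
U_1&\ge\frac14\Big(\frac{t'}t-1\Big)a\ge\frac a{4(d+1)^2},\\
U_2&\ge\frac18\Big(\frac{t'^2}{t^2}-1\Big)\E[Y_{d+1}\Delta_d^2]\ge\frac{\E[Y\Delta_d^2;\,x_d<s]}{6(d+1)^3}.
\end{align*}
In the second line we dropped a non-negative multiple of $a$ and used $Y_{d+1}=(1-x_d)Y$.

For $n=2$, \eqref{eq:U0} reads $U_0\ge b/(d+1)$. For $n\ge3$ it gives $U_0\ge\E[Y\Delta_d^2;\,x_d\ge s]/(d+1)$. In both cases $U\ge(a+b)/(6(d+1)^3)$, and \eqref{eq:ab} completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:small}}\label{app:small}

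The assumptions imply $x_k=\bx_k$ for all $k>d$. Let $v_n$ be the mean of $\prod_{i=1}^n1/B_i$ given $x$, for the chain started at $B_0=d$. Then $v_0=1$ and $v_n=x_dv_{n-1}/d+(1-x_d)W_n(d+1)$. Put
\[
F_n=\frac{(1-\bx_d)v_n}{(1-x_d)V_n(d)},\qquad M=\frac{x_d}{\bx_d},\qquad \beta_n=\frac{\bx_d}{s_d(t_{n,d})}.
\]
By \eqref{eq:chain}, $\gamma_{d+n}(P)/\gamma^*_{d+n}=\E[F_n]/\E[F_0]$. Set $F_n=F_0$ and $\beta_n=\beta_0=\bx_d$ for $n<0$. Then $F_n=1-\beta_n+\beta_nMF_{n-1}$ for all integers $n$. Since $\beta_0M=x_d<1$, iteration gives
\[
F_n=1+\sum_{j\ge0}(M^{j+1}-M^j)\,\beta_n\beta_{n-1}\cdots\beta_{n-j}.
\]
As $\E[M]=1$, we have $\E[M^{j+1}-M^j]=\E[(M^j-1)(M-1)]\ge0$. By Lemma~\ref{lem:t}(a), $\beta_n$ is non-decreasing in $n$. Hence so is $\E[F_n]$, and the claim follows from \eqref{eq:gamma}. \qed

\section{The normalization constant}\label{app:H}

We prove \eqref{eq:H}. Let $\Theta_i'$ be defined like $\Theta_i$, but with every $t_{m,k}$ replaced by $1$. The end points $\Theta_d$ and $\Theta_q$ do not change. Computing $\Theta'_{i+1}-\Theta'_i$ from \eqref{eq:Arec} and summing gives, for $q>d$,
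\begin{equation}\label{eq:upper}
\E[Y]\big(\gamma_q(P)-\gamma_q^*\big)=\sum_{i=d}^{q-1}\sum_{k=d}^{N-1}\big(W_{q-i}(k)-W_{q-i}(k+1)\big)\,\E[Y_k\Delta_kA_{i,k}(x)].
\end{equation}
Here $0\le W_m(k)-W_m(k+1)\le d^{-m}$.

For $d\le j\le k$, Lemma~\ref{lem:psi} gives
\[
0\le\E[Y_k\Delta_k]\le\bx_k\varepsilon_d,\qquad
\E[Y_k\Delta_j^2]\le\E[Y_j\Delta_j^2]\le\bx_j\varepsilon_j\le\bx_k\varepsilon_d.
\]
By the Cauchy--Schwarz inequality, $\E[Y_k|\Delta_k\Delta_j|]\le\bx_k\varepsilon_d$ as well. Moreover $\bx_k\varepsilon_d=\binom kd\delta(P)\E[Y]$.

Write $i=k+n$ and $k=d+l$, and regard $A_{i,k}$ as a polynomial in $x_d,\dots,x_k$. It is homogeneous of degree $n$ with non-negative coefficients. Its value $A$ at $(1,\dots,1)$ is at most $\binom{n+l}ld^{-n}/k!$. On the unit cube its partial derivatives are bounded by their values at $(1,\dots,1)$, which sum to $nA$ by Euler's identity. Applying the mean value theorem to $A_{i,k}(x)-A_{i,k}(\bx)$, we find
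\[
\E[Y_k\Delta_kA_{i,k}(x)]\le(n+1)A\,\bx_k\varepsilon_d\le(n+1)\binom{n+l}l\frac{d^{-n}}{d!\,l!}\,\delta(P)\E[Y].
\]
Let $\zeta=z/d<1$, and note that
\[
\sum_{n\ge0}(n+1)\binom{n+l}l\zeta^n=\frac{1+l\zeta}{(1-\zeta)^{l+2}}\le\frac{(1+\zeta)^l}{(1-\zeta)^{l+2}}.
\]
Multiply \eqref{eq:upper} by $z^q$, and sum over $q-i\ge1$ and $n,l\ge0$. This gives
\[
H(P)-H(P^*)\le\delta(P)\,\frac{\zeta}{(1-\zeta)^3}\,\frac{z^d}{d!}\exp\Big(z\,\frac{1+\zeta}{1-\zeta}\Big).
\]
Since $H(P^*)\ge e^z$, for $z\le d/10$ we obtain
\[
\frac{H(P)}{H(P^*)}-1\le\frac{c_d\,\delta(P)}{9(d+1)^3},\qquad
c_d=\frac{100}{81}(d+1)^3\,\frac{(d/10)^d}{d!}\,e^{d/45}.
\]
Finally, $c_2=\frac23e^{2/45}<1$ and $c_{d+1}/c_d\le(4/3)^3e^{46/45}/10<1$. \qed

\section{JSQ and JIQ}

\subsection{Proof of Lemma~\ref{lem:LT}}\label{app:LT}

Constants in this appendix may depend on $N$, $d$, $P$ and $q$, but not on $z$. The number $J$ of jobs in a busy period of the whole system is stochastically bounded by its counterpart in an M/M/1 queue with load $z$. Hence $\E[J;\,J>q]=O(z^q)$.

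Record the order of the idle servers each time the system becomes empty. This is a finite Markov chain. It is irreducible, because all servers can be occupied and then released in any order. Let $K$ be its transition matrix and $\nu_z$ its stationary law. Let $K'$ and $\nu$ be the same objects for c.o.s. All empty periods have mean $1/z$, so \eqref{eq:AW} gives $\nu(\sigma)\propto Y(\sigma)$. Thus $\nu$ is positive and does not depend on $z$.

We first show that $\nu_z=\nu+O(z)$. Some care is needed, because the limit of $K$ as $z\downarrow0$ can be reducible. No job waits in a busy period with at most $d$ jobs, so $K-K'=O(z^d)$. Let $h=\nu_z/\nu$, let $h_1>h_2$ be two consecutive values of $h$, and let $G=\{h\ge h_1\}$. Under $(\nu,K')$ the probability flows out of $G$ and into $G$ have a common value $\Phi$. The two flows also agree under $(\nu_z,K)$, so
\[
h_1\Phi\le h_2\Phi+O(z^d).
\]
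There are orders $\sigma\in G$ and $\sigma'\notin G$ that differ by swapping two adjacent servers. Take an edge $e$ of positive weight that contains one of the two. A busy period in which $d$ jobs with edge $e$ arrive and then leave in a prescribed order takes $\sigma$ and $\sigma'$ to the same order. One of these two transitions crosses the boundary of $G$, so $\Phi\ge cz^{d-1}$ for some $c>0$. Hence $h_1-h_2=O(z)$. Since $h$ has mean one under $\nu$, we get $h=1+O(z)$.

Now start from the empty system with order $\sigma$, and let $b_i$ be the number of busy servers after $i$ arrivals without a departure. The law of $(b_i)$ is the same under all three policies. Given $(b_i)$, the busy period begins with $q$ consecutive arrivals with probability $\prod_{i<q}z/(z+b_i)$. It then stays at level $q$ for a mean time $1/(z+b_q)$. Any other visit to a level of at least $q$ requires $J>q$. There are at most $2J$ holding times in the busy period, each of mean at most one, so these visits contribute $O(z^q)$.

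A cycle, consisting of an empty period and a busy period, has mean length $1/z+O(1)$. The renewal-reward formula for Markov renewal processes now gives
\begin{equation}\label{eq:cycle}
\pr{Q(P)\ge q}=z^q\sum_\sigma\nu(\sigma)\,\E_\sigma\Big[\prod_{i=1}^q\frac1{b_i}\Big]+O(z^{q+1}).
\end{equation}
The coefficient does not depend on the policy, and for c.o.s.\ it equals $\gamma_q(P)$ by \eqref{eq:gamma}. \qed

\subsection{Proof of Theorem~\ref{th:jsq}}\label{app:jsq}

Let $I$ be the number of idle servers.

\begin{lemma}\label{lem:drift}
There are $\theta>N$, $C<\infty$ and $z_0>0$, depending only on $N$ and $d$, such that under JSQ and JIQ,
\[
\pr{Q^*=q,\ I\ge1}\le C(z/\theta)^q\qquad\text{for all }q\ge0\text{ and }z\le z_0.
\]
\end{lemma}

\begin{proof}
Under $P^*$ the law of the sorted queue lengths does not depend on which idle candidate is chosen. We may therefore choose it uniformly, which makes the vector $n$ of queue lengths a Markov chain. Let $\mathcal L$ be its generator. Since $N\bx_k<k$ for $1\le k<N$, there are $\theta>N$ and $\epsilon,c\in(0,1)$ with
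\[
\theta\bx_k+\epsilon\le k-3c\quad(1\le k<N),\qquad \theta\,\tfrac{N-1}N+\epsilon\le N-3c .
\]
Let $z\le z_0=c\epsilon/N$. For proper subsets $S$ of the servers, including $S=\emptyset$, put
\[
f_S(n)=\prod_{i\in S}(\theta/z)^{n_i}\prod_{i\notin S}(\epsilon/z)^{n_i},\qquad f=\sum_S\kappa^{|S|}f_S,\qquad \kappa=\frac{c}{2^N(\theta+2)}.
\]

Consider JIQ in a state $n\ne0$ with set of busy servers $B$. If $r_S$ is the probability that an arrival is sent to $S$, then
\[
\mathcal Lf_S\le(\theta r_S+\epsilon-|B|+Nz/\epsilon)f_S .
\]
Suppose that $S\subseteq B$. Then $r_S\le\bx_{|B|}$ if $|B|<N$, and $r_S\le(N-1)/N$ if $|B|=N$. In both cases $\mathcal Lf_S\le-2cf_S$. For the other sets, $\mathcal Lf_S\le(\theta+1)f_S$ and $f_S(n)=f_{S\cap B}(n)$. Their terms in $f(n)$ therefore sum to at most $2^N\kappa$ times the sum of the terms with $S\subseteq B$. By the choice of $\kappa$, we get $\mathcal Lf(n)\le-cf(n)$. At $n=0$ we have $\mathcal Lf\le\theta f$ and $f\le2^N$.

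The same bounds hold for JSQ. To see this, pair each $S$ with its image under the swap of servers $i$ and $j$. This shows that if $n_i\le n_j$, then adding a job at $i$ increases $f$ by no more than adding it at $j$.

So under both policies $\mathcal Lf\le-cf+(\theta+c)2^N$. For an ergodic chain with bounded rates and $f\ge0$, this implies that the stationary mean of $f$ is at most $(\theta+c)2^N/c$; see \cite{GZ}. When $I\ge1$, the term $S=B$ gives $f\ge\kappa^N(\theta/z)^{Q^*}$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:jsq}]
Let $P\ne P^*$ and $\eta=\delta(P)/(9(d+1)^3)>0$. Write $\pi_q(P)=\pr{Q(P)=q}$ and $D_q=\pi_q(P)-\pi_q(P^*)$. Balancing the flows between levels $q-1$ and $q$ gives
\begin{equation}\label{eq:level}
z\pi_{q-1}=\E[N-I;\,Q=q].
\end{equation}

\emph{Levels $q>d$.} By \eqref{eq:level}, the sequence $g_q=\pi_q/\rho^q$ satisfies
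\[
0\le g_q-g_{q-1}\le\rho^{-q}\,\pr{Q=q,\ I\ge1}.
\]
By Lemma~\ref{lem:drift} there is $q_0>d$ such that $g_q(P^*)\le g_{q_0}(P^*)+\eta/2$ for all $q>q_0$ and $z\le z_0$. For each $d<q\le q_0$, Lemma~\ref{lem:LT} and Proposition~\ref{prop:key} give
\[
\lim_{z\downarrow0}\big(g_q(P)-g_q(P^*)\big)=N^q\big(\gamma_q(P)-\gamma_q^*\big)\ge\eta .
\]
For small $z$ these finitely many differences exceed $\eta/2$. For $q>q_0$ we then have $g_q(P)\ge g_{q_0}(P)\ge g_q(P^*)$. So for small $z$, $D_q\ge0$ simultaneously for all $q>d$.

\emph{Levels $1\le q\le d$.} Let $Q_w$ be the number of waiting jobs, so that \eqref{eq:level} reads $q\pi_q=z\pi_{q-1}+\E[Q_w;\,Q=q]$. Busy periods with more than $d+1$ jobs contribute $O(z^{d+2})$ to the last term. In any other busy period, waiting occurs only if the period begins with $d+1$ arrivals and $b_{d+1}=d$. The system then drains from queue lengths $(2,1,\dots,1)$ in a way that does not depend on $P$. The argument leading to \eqref{eq:cycle} gives
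\[
\E[Q_w;\,Q=q]=a_q\,\omega(P)\,z^{d+1}+O(z^{d+2}),\qquad \omega(P)=\sum_\sigma\nu(\sigma)\,\mathbb P_\sigma\{b_{d+1}=d\},
\]
where $a_q\ge0$ does not depend on $P$. By \eqref{eq:cycle}, $\gamma_{d+1}(P)=(d+\omega(P))/(d\,(d+1)!)$, so $\omega(P)>\omega(P^*)$. We obtain
\begin{equation}\label{eq:D}
qD_q=zD_{q-1}+a_q\big(\omega(P)-\omega(P^*)\big)z^{d+1}+O(z^{d+2}).
\end{equation}
In particular $D_q=D_0z^q/q!+O(z^{d+1})$. Since $\sum_{q=0}^dD_q=O(z^{d+1})$ by Lemma~\ref{lem:LT}, each of $D_0,\dots,D_d$ is $O(z^{d+1})$. Inserting this into \eqref{eq:D} gives $D_q\ge-O(z^{d+2})$ for $1\le q\le d$. For these $q$ and small $z$ we conclude that
\[
\sum_{j\ge q}D_j\ge\eta\gamma^*_{d+1}z^{d+1}-O(z^{d+2})>0 .
\]
Thus $\pr{Q(P)\ge q}\ge\pr{Q^*\ge q}$ for all $q$ once $z$ is small enough.
\end{proof}

\end{document}
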